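\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\I}{{\mathbf I}}

\begin{document}

\title{Adaptive polling systems with ordered service limits: the stability region and its dependence on the entire service-time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the stability region, up to critical cases, of a cyclic polling system with any number of limited, gated and exhaustive queues. The inputs are renewal processes with positive interarrival densities, and only first moments are assumed finite. The service limits are bounded and are chosen by an arbitrary threshold rule that keeps the ratios of limits to arrival rates in a fixed order. For Poisson inputs and a strict order we also settle the critical cases, and so classify the system as positive recurrent, null recurrent or transient. This extends a two-queue theorem of Chernova, Foss and Kim. We then exhibit a system with fixed rates whose stability cannot be decided from any family of generalised moments of a service time, finite or infinite, unless that family and the mean determine the distribution.
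\end{abstract}

\section{Introduction}

We study cyclic polling systems in which the number of services allowed at a station changes from cycle to cycle in response to the queue lengths. With constant limits, the stability conditions involve only mean values; see Georgiadis and Szpankowski (1992) and Fricker and Ja\"{\i}bi (1994), whose proofs use stochastic monotonicity. Adaptive limits can destroy both properties. Chernova et al.\ (2013) considered one exhaustive and one limited station, with Poisson inputs and exponential travel times. Their limit rises from $1$ to $1+m$ when the exhaustive station is found empty. They proved that the system is stable if and only if $\lambda_1<r$, where $\lambda_1$ is the arrival rate at the limited station and $r$ is its throughput under saturation. The number $r$ involves one value of the Laplace transform of a service time.

In this article we strengthen that theorem in two ways. First, Theorem~\ref{th1} allows any number of stations, general travel times, renewal inputs with positive densities, and any bounded threshold rule that satisfies the ordering condition \eqref{order}. The condition is vacuous for one limited station. It also holds, for all arrival rates, when the limits are fixed multiples of a common adaptive factor. With $N$ limited stations, the criterion consists of $N$ inequalities $\lambda_j<r_j$. In overload we identify the queues that grow and their growth rates. We treat the case of equality for Poisson inputs and a strict order, and show by an example that strictness cannot be dropped. In general $r_j$ is expressed through the stationary law of a system with fewer unsaturated queues, and in some cases we compute it explicitly.

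Second, once the rates are fixed, the mean service times and a single exponential moment decide stability in the example of Chernova et al. Theorem~\ref{th2} shows that no such reduction is possible if the exhaustive station is made gated and the rates are suitably fixed. Any two different service-time laws with the prescribed mean can then be mixed with a common third law so that one mixture gives a stable system and the other a transient one.

Criteria based on successive saturation go back to Szpankowski (1994) and the papers cited above. The closest in form to ours is that of Borst et al.\ (2008), which concerns monotone birth and death processes and leaves out the boundary of the region. Chernova et al.\ (2012) studied a three-queue system in which a station may be skipped, and Avrachenkov et al.\ (2025) studied two queues with affine switching rules; these models are different from ours. We replace monotonicity by two known tools. One is the family of induced chains on the faces of an orthant; see Fayolle et al.\ (1995). The other is the use of empirical measures and weighted average Lyapunov functions in the theory of stochastic persistence; see Bena\"{\i}m (2018) and, for a hierarchical model, Hening and Nguyen (2017).

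\section{The Model and Its Stability Conditions}

One server visits finitely many stations in a fixed cyclic order. There are $N\ge1$ {\it limited} stations, whose labels $1,\ldots,N$ need not follow the order of visits. There is also a possibly empty set $U$ of {\it unlimited} stations. Each of them is either exhaustive (the server stays until the queue is empty) or gated (it serves exactly the customers found on arrival).

The input at station $k$ is a renewal process of rate $\lambda_k\in(0,\infty)$, whose interarrival law has a density that is positive almost everywhere on $(0,\infty)$. The service times there are i.i.d.\ with law $B_k$, mean $b_k\in(0,\infty)$ and Laplace transform $B_k^*$. The travel times along each leg are i.i.d., positive and integrable, and $s$ denotes the mean travel time per cycle. All these sequences are independent. We assume that
\begin{equation}\label{rho}
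\rho:=\sum_{u\in U}\lambda_ub_u<1 .
\end{equation}

A cycle starts whenever the server reaches a designated station. Let $q$ be the vector of all queue lengths at that moment. During the cycle, the server leaves station $i\le N$ after $L_i(q)$ services or when the queue is empty, whichever happens first. For some integer $h$, the functions $L_i$ take values in $\{1,\ldots,h\}$ and depend on $q_1,\ldots,q_N$ only through $\min(q_1,h),\ldots,\min(q_N,h)$. They are otherwise arbitrary, apart from the {\it ordering condition}
\begin{equation}\label{order}
\frac{L_1(q)}{\lambda_1}\le\frac{L_2(q)}{\lambda_2}\le\cdots\le\frac{L_N(q)}{\lambda_N}\qquad\text{for all }q .
\end{equation}
The order is {\it strict} if all these inequalities are strict. For example, if $L_i(q)=k_iM(q)$, then \eqref{order} holds after relabelling, and the order is strict when the ratios $k_i/\lambda_i$ are distinct. All assumptions above, except strictness, are in force throughout.

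\subsection{Embedded Processes}

Let $0=T_0<T_1<\cdots$ be the starting times of the cycles, which are finite by \eqref{rho}. Put $X_n=(Q(n),a(n))$, where $Q(n)$ is the vector of queue lengths at time $T_n$ and $a_k(n)$ is the time since the last arrival at station $k$. Then $\{X_n\}$ is a Markov chain, with kernel $P$, say.

We allow the limited queues to be infinite, and give ${\mathbb Z}_+\cup\{\infty\}$ its usual compact topology. The state space $E$ then splits into absorbing {\it faces} $E_S$, $S\subseteq\{1,\ldots,N\}$, where $S$ is the set of infinite queues. The original system lives on $E_\emptyset$. We call it {\it stable} if the chain on $E_\emptyset$ is positive Harris recurrent, and {\it transient} if the total queue length tends to infinity a.s.

Let $A_k(t',t]$ be the number of arrivals at station $k$ in $(t',t]$, and put $A_k(t)=A_k(0,t]$. Let $D_k(n)$ be the number of services at station $k$ in the first $n$ cycles. For $i\le N$, define
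$$
Y_i(n)=A_i(T_n)-D_i(n),\qquad d_i(x)=\E_xD_i(1),
$$
$$
e(x)=s+\sum_{i=1}^Nb_id_i(x),\qquad v_i(x)=\frac{\lambda_ie(x)}{1-\rho}-d_i(x).
$$
Thus $d_i\le L_i$, with equality if $q_i\ge h$ and strict inequality if $q_i=0$.

By the {\it driving data} we mean the arrival epochs after time $0$ together with all service and travel times. We will use two observations.
\begin{itemize}
\item[(A)] The queue lengths are functions of $Q(0)$ and the driving data. So is $X_n$, once every station has had an arrival. The laws of the driving data for different $a(0)$ are mutually absolutely continuous. They are continuous in $a(0)$ in total variation, because translation is continuous in $L^1$.
\item[(B)] Let two systems have the same driving data, and let their initial states differ only in some limited queues. Then the server acts identically in both until one of those queues, in either system, is below $h$ at the start of a cycle.
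\end{itemize}
It follows that $P$ maps bounded continuous functions on $E$ to continuous functions, and that $d_i$, $e$ and $v_i$ are bounded and continuous.

\begin{prop}\label{harris}
Suppose that the chain on $E_S$ has an invariant probability $\pi_S$. Then this chain is aperiodic and positive Harris recurrent, $\pi_S$ is unique, and every queue-length vector of $E_S$ has positive $\pi_S$-probability.
\end{prop}

{\sc Proof.} Let $o$ be the queue-length vector of $E_S$ whose finite coordinates are zero. Start from $(o,0)$, and let $\phi\ne0$ be the law of $X_1$ restricted to the event that every station has an arrival in the first cycle. From any $x\in E_S$, a long period without arrivals gives $Q(n)=o$ with positive probability, for every large $n$. By (A), $\phi\ll P^n(x,\cdot)$ for all large $n$, so the chain is $\phi$-irreducible and aperiodic. Every queue-length vector can be reached from $o$ through arrivals during the last leg of a cycle. This proves the last assertion.

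An irreducible chain with an invariant probability is recurrent, that probability is unique, and the chain is Harris recurrent on an absorbing set $H$ of full measure (Meyn and Tweedie (2009), Proposition 10.1.1 and Theorems 10.0.1 and 9.0.1). For each $q$ there is an $a$ with $(q,a)\in H$. By (A), the event $\{X_n\in H$ for all large $n\}$ then has probability one from $(q,a')$, for every $a'$. Hence the chain is Harris recurrent on all of $E_S$. \qed

\medskip
We say that ``$\pi_S$ exists'' in this situation. Since the faces are absorbing, every invariant probability on $E$ is a mixture of those $\pi_S$ that exist. Put $\mu_n=n^{-1}\sum_{l<n}\delta_{X_l}$.

\begin{prop}\label{emp}
For every initial state in $E$, the following holds a.s. The sequence $\{\mu_n\}$ is tight, and each of its weak limit points $\mu$ is invariant. Along any subsequence on which $\mu_n\to\mu$,
$$
T_n/n\to\mu(e)/(1-\rho),\qquad D_i(n)/n\to\mu(d_i),\qquad Y_i(n)/n\to\mu(v_i),\quad i\le N .
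$$
\end{prop}

{\sc Proof.} We have $D_i(n)\le hn$ for $i\le N$, and
\begin{equation}\label{gate}
A_u(T_{n-1})\le D_u(n)-Q_u(0)\le A_u(T_n),\qquad u\in U .
\end{equation}
The strong law gives $T_n\to\infty$ and $T_n\le O(n)+(\rho+o(1))T_n$. Hence $T_n=O(n)$ and
\begin{equation}\label{time}
T_n=sn+\sum_{i\le N}b_iD_i(n)+\sum_{u\in U}b_uD_u(n)+o(n).
\end{equation}
For fixed $l\ge1$, \eqref{gate} and \eqref{time} yield $T_n-T_{n-l}\le\rho(T_n-T_{n-l-1})+o(n)$, and therefore
$$
(1-\rho)(T_n-T_{n-1})\le T_{n-l}-T_{n-l-1}+o(n).
$$
Summing over $l\le K$ and letting $K$ grow shows that $T_n-T_{n-1}=o(n)$. So the last sum in \eqref{time} is $\rho T_n+o(n)$. Also, $D_i(n)-n\mu_n(d_i)$ is a martingale with bounded increments, hence is $o(n)$. The three limits follow.

By \eqref{gate}, $\sum_{l=1}^nQ_u(l)\le A_u(T_n)=O(n)$, so the unlimited queues are tight under $\mu_n$. Next, let $\gamma$ be the travel time in a cycle and $\xi$ an interarrival time at station $k$. An interval of length $\xi$ contains the starts of at most $1+\xi/\delta$ cycles with travel time above $\delta$. Hence
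$$
\limsup_n\mu_n(a_k>M)\le\PP(\gamma\le\delta)+C\,\E(1+\xi/\delta;\ \xi>M),
$$
where $C=\limsup A_k(T_n)/n<\infty$. So the ages are tight too. Finally, the martingale strong law gives $\mu_n(Pf-f)\to0$ for all $f$ in a countable dense set of continuous functions with compact support. Since $Pf$ is bounded and continuous, every limit point is invariant. \qed

\subsection{Auxiliary Markov Chains}

Write $[j]=\{1,\ldots,j\}$ and $[0]=\emptyset$. Let $\Sigma_j$ be the chain on $E_{[j]}$, in which stations $1,\ldots,j$ are saturated. Thus $\Sigma_0$ is the original system. If $\pi_S$ exists, then $c_S:=\pi_S(e)/(1-\rho)$ is the long-run mean cycle length on $E_S$, and
\begin{equation}\label{drift}
\pi_S(v_i)=\lambda_ic_S-\pi_S(L_i)\quad(i\in S),\qquad \pi_S(v_i)=0\quad(i\notin S).
\end{equation}
The first equality holds because $d_i=L_i$ on $E_S$. For the second, the ergodic theorem and Proposition~\ref{emp} give $Q_i(n)/n\to\pi_S(v_i)$ a.s., while $Q_i(n)$ converges in law.

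For a limited station $k\notin S$, it follows that $\lambda_kc_S=\pi_S(d_k)<\pi_S(L_k)$, since $\pi_S(q_k=0)>0$. Together with \eqref{order}, this gives the fact that takes the place of monotonicity:
\begin{equation}\label{key}
\pi_S(v_i)<0\quad\text{whenever } i\in S \text{ and } [i]\not\subseteq S .
\end{equation}

Whenever $\pi_{[j]}$ exists and $j\ge1$, define
$$
r_j=\pi_{[j]}(L_j)/c_{[j]} .
$$
This is the a.s.\ limit of $D_j(n)/T_n$ in $\Sigma_j$, so it does not depend on the inputs at stations $1,\ldots,j$. Note that $\pi_{[j]}(v_j)=c_{[j]}(\lambda_j-r_j)$.

\begin{prop}\label{support}
Let $0\le j\le N$, and suppose that $\pi_{[i]}$ exists and $\lambda_i<r_i$ for every $i>j$. Let the chain start in $E_S$, where $S\subseteq[j]$. Then a.s.\ every limit point of $\{\mu_n\}$ is a mixture of laws $\pi_{S'}$ with $S\subseteq S'\subseteq[j]$. In particular, $\pi_{[j]}$ exists.
\end{prop}

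{\sc Proof.} Write a limit point as $\mu=\sum\alpha_{S'}\pi_{S'}$, keeping only positive coefficients. Every $S'$ contains $S$, since the sets $\{q_i=\infty\}$ are closed. Suppose that the largest element $i$ of the union of the sets $S'$ exceeds $j$. If $i\notin S'$, then $\pi_{S'}(v_i)=0$. If $S'=[i]$, then $\pi_{S'}(v_i)<0$ by hypothesis. For any other $S'$ containing $i$, the same holds by \eqref{key}. So $\mu(v_i)<0$. This contradicts Proposition~\ref{emp}, because $Y_i(n)\ge-Q_i(0)>-\infty$. For the last assertion, take $S=[j]$. \qed

\medskip
Thus $r_N$ is always defined, $r_{N-1}$ is defined if $\lambda_N<r_N$, and so on. Let $j_*$ be the first index in the list $N,N-1,\ldots,1$ for which $\lambda_j\ge r_j$, and let $j_*=0$ if there is none.

We now compute $r_N$ for the rule of Chernova et al.\ (2013) and its natural extensions. Let $U=\{0\}$, let station $0$ have Poisson input, let the cycles start there, and let
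\begin{equation}\label{rule}
L_i(q)=k_i+m_i\I(q_0=0),\qquad k_i\ge1,\ m_i\ge0 .
\end{equation}
With $p=\pi_{[N]}(q_0=0)$, we have
\begin{equation}\label{rN}
r_N=\frac{(1-\rho)(k_N+m_Np)}{s+\sum_{i=1}^Nb_i(k_i+m_ip)} .
\end{equation}
Let $\gamma$ again be the travel time in a cycle, and put
$$
g(\theta)=\E e^{-\theta\gamma}\prod_{i=1}^NB_i^*(\theta)^{k_i},\qquad \chi(\theta)=\prod_{i=1}^NB_i^*(\theta)^{m_i}.
$$
Put $\varphi(\theta)=\lambda_0(1-B_0^*(\theta))$ if station $0$ is gated, and $\varphi=0$ if it is exhaustive. For $0\le\theta\le\lambda_0$, let $\Phi(\theta)$ be the mean of $(1-\theta/\lambda_0)^{q_0}$ under $\pi_{[N]}$. Conditioning on the state at the start of a cycle gives
$$
\Phi(\theta)=g(\theta)\bigl[\Phi(\varphi(\theta))-p(1-\chi(\theta))\bigr].
$$
Let $\theta_0=\lambda_0$ and $\theta_{n+1}=\varphi(\theta_n)$, so that $\theta_n\le\lambda_0\rho^n$. Since $\Phi(\theta_0)=p$ and $\Phi(\theta_n)\to1$, iteration yields
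\begin{equation}\label{p}
\frac1p=\prod_{n\ge0}\frac1{g(\theta_n)}+\sum_{n\ge0}(1-\chi(\theta_n))\prod_{l>n}\frac1{g(\theta_l)} .
\end{equation}
The products and the series converge because $-\log g(\theta)$ and $1-\chi(\theta)$ are $O(\theta)$. In the exhaustive case, \eqref{p} reduces to
\begin{equation}\label{pex}
p=\frac{g(\lambda_0)}{1+g(\lambda_0)(1-\chi(\lambda_0))} .
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{th1}
Consider the model above, with \eqref{rho} and \eqref{order}, and put $j=j_*$.
\begin{itemize}
\item[(a)] If $j=0$, that is, if
\begin{equation}\label{crit}
\lambda_N<r_N,\quad\lambda_{N-1}<r_{N-1},\quad\ldots,\quad\lambda_1<r_1,
\end{equation}
then the system is stable.
\item[(b)] If $j\ge1$ and $\lambda_j>r_j$, then the system is transient.
\item[(c)] Let $j\ge1$ and $\lambda_j=r_j$, and assume that all inputs are Poisson and the order is strict. Then the Markov chain $\{Q(n)\}$ is null recurrent if $j=1$, and the system is transient if $j\ge2$.
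\end{itemize}
In cases (b) and (c), for every initial state in $E_\emptyset$, a.s.
\begin{equation}\label{growth}
\mu_n\to\pi_{[j]}\qquad\text{and}\qquad Q_i(n)/n\to\lambda_ic_{[j]}-\pi_{[j]}(L_i),\quad i\le j .
\end{equation}
In particular, for Poisson inputs and a strict order, \eqref{crit} is necessary and sufficient for stability.
\end{theorem}

\noindent{\bf Remark.} Take $N=1$ and $k_1=1$ in \eqref{rule}, with an exhaustive station $0$, Poisson inputs and exponential travel times. Then \eqref{rN} and \eqref{pex} give the threshold $r$ of Chernova et al.\ (2013), and we recover their theorem. They observe each queue when it is polled. This does not affect positive recurrence, since an empty system stays empty for a whole cycle with positive probability.

\medskip
{\sc Proof.} {\it Sufficiency.} Part (a) follows from Proposition~\ref{support} with $j=0$ and Proposition~\ref{harris}.

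{\it Necessity.} We begin with an escape argument. Let $S\subsetneq S'$. Suppose that, from some state of $E_{S'}$, we have $Y_i(n)\to\infty$ a.s.\ for all $i\in S'\setminus S$. Then $\pi_S$ does not exist. Indeed, for large $M$ there is a positive probability that $M+Y_i(n)\ge h$ for all $n$ and all these $i$. Replace the corresponding infinite queues by queues of length $M$. By (B), they tend to infinity with positive probability, which Proposition~\ref{harris} excludes if $\pi_S$ exists.

In case (b), \eqref{order} and \eqref{drift} give $\pi_{[j]}(v_i)>0$ for all $i\le j$. The escape argument with $S'=[j]$ shows that no $\pi_S$ with $S\subsetneq[j]$ exists. Propositions~\ref{support} and~\ref{emp} now give \eqref{growth}, and hence transience.

In case (c), $\pi_{[j]}(v_i)>0$ for $i<j$. Proposition~\ref{null} below states that the queue-length chain of $\Sigma_{j-1}$ is null recurrent, so $\pi_{[j-1]}$ does not exist. By Proposition~\ref{support}, $\mu_n\to\pi_{[j]}$ a.s.\ in $\Sigma_{j-1}$, as well as in $\Sigma_j$. In both chains, therefore, $Y_i(n)\to\infty$ for $i<j$. Apply the escape argument with $S'=[j-1]$ if $S\subsetneq[j-1]$, and with $S'=[j]$ if $j\in S\subsetneq[j]$. Again no $\pi_S$ with $S\subsetneq[j]$ exists, and \eqref{growth} follows. For $j\ge2$ it shows that $Q_1(n)\to\infty$. For $j=1$, null recurrence is Proposition~\ref{null} itself. \qed

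\medskip
For equal arrival rates and limits, the $N$ inequalities can collapse to one explicit condition.

\begin{corollary}
In the setting of \eqref{rule}, let station $0$ be exhaustive, and let $\lambda_i=\lambda$, $k_i=k$ and $m_i=m$ for $1\le i\le N$. Let $p$ be given by \eqref{pex}. The system is stable if
$$
\lambda s<\Bigl(1-\rho-\lambda\sum_{i=1}^Nb_i\Bigr)(k+mp),
$$
and transient if the opposite strict inequality holds.
\end{corollary}

{\sc Proof.} Suppose that $\pi_{[j]}$ exists, and put $p_j=\pi_{[j]}(q_0=0)$. By \eqref{drift},
$$
(1-\rho)c_{[j]}=s+(k+mp_j)\sum_{i=1}^jb_i+\lambda c_{[j]}\sum_{i>j}b_i .
$$
So $\lambda<r_j$ is equivalent to the stated inequality with $p_j$ in place of $p$, and likewise for the opposite inequalities. An absence of the server from station $0$ lasts at most the travel time plus $L_i$ service times at each station $i$. Hence $p_j\ge g(\lambda_0)(1-p_j+p_j\chi(\lambda_0))$, that is, $p_j\ge p=p_N$. Thus $\lambda<r_N$ implies all of \eqref{crit}, and Theorem~\ref{th1}(a),(b) applies. \qed

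\subsection{The Critical Case}

In this subsection the assumptions of Theorem~\ref{th1}(c) hold. The inputs are Poisson, so we omit the ages from the state. The chain $\{Q(n)\}$ is then irreducible on each face, and Propositions~\ref{harris}--\ref{support} apply to it unchanged.

\begin{prop}\label{null}
The chain $\Sigma_{j-1}$ is null recurrent.
\end{prop}

Queue $j$ has zero drift while it is long, but it alters the dynamics of the other queues when it is short. We must therefore control those queues at the moments when queue $j$ becomes short, using first moments only.

We work in $\Sigma_j$. Let $Z_n$ be the vector of its finite queues, a positive recurrent chain, and let $|z|$ be the sum of the coordinates of $z$. Put $\sigma=\min\{n\ge1:Z_n=0\}$ and $Y_n=Y_j(n)$. The increments of $Y_n$ are at least $-h$. The letters $C$ and $c$ denote positive constants that may change from line to line.

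\begin{lemma}\label{linear}
$\E_z\sigma+\E_zT_\sigma\le C(1+|z|)$.
\end{lemma}

{\sc Proof.} Put $W(q)=\sum_{u\in U}b_uq_u$ and $W_n=W(Q(n))$. A cycle has finite mean by \eqref{rho}, and Wald's identity gives, on every face,
\begin{equation}\label{wald}
\E_qW_1-W(q)=e(q)-(1-\rho)\E_qT_1 .
\end{equation}
By \eqref{gate}, $\E_qW_1\le\rho\E_qT_1$. Hence $\E_qW_1\le\rho(W(q)+e(q))$, and
\begin{equation}\label{geom}
\E_qW_n\le\rho^nW(q)+C_0
\end{equation}
for a constant $C_0$. By \eqref{wald}, if $q_i$ is finite, the function $V_i(q)=q_i+\lambda_iW(q)/(1-\rho)$ has one-step drift $v_i(q)$.

Suppose that $S\supsetneq[j]$ and that $\pi_S$ exists, and let $i=\max S$. As in Proposition~\ref{support}, $\pi_S(v_i)<0$ and $\pi_S(v_k)=0$ for $k>i$. So we can choose positive $w_{j+1},\ldots,w_N$, one after another, such that $v=\sum_{i>j}w_iv_i$ satisfies $\pi_S(v)\le-2$ for all these $S$. Put $M=(1+\sup|v|)/(1-\rho)$. We claim that, for all large $n$,
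\begin{equation}\label{avg}
\sum_{l<n}\E_qv(Q(l))\le-n
\end{equation}
for every $q\in\bigcup_{S\supsetneq[j]}E_S$ with $W(q)\le Mn$. Otherwise, take counterexamples $(n,q)$ with $n\to\infty$. The measures $n^{-1}\sum_{l<n}P^l(q,\cdot)$ are tight by \eqref{geom}. Any limit point $\mu$ is invariant, is carried by the closed set $\bigcup_{S\supsetneq[j]}E_S$, and satisfies $\mu(v)\ge-1$. This contradicts the choice of the weights.

Fix a large $n>C_0+1$. By (B), \eqref{avg} also holds for $q\in E_{[j]}$ if $W(q)\le Mn$ and $q_i\ge(n+1)h$ for some limited station $i>j$. At such $q$, the function $V=W+\sum_{i>j}w_iV_i$ has $n$-step drift at most $-n+C_0$. If $W(q)>Mn$, its drift is at most
$$
n\sup|v|-(1-\rho)Mn+C_0=-n+C_0 .
$$
Only finitely many states of $E_{[j]}$ remain. By Foster's criterion, the mean time to reach them is at most $nV(q)$, and from each of them $\sigma$ has finite mean. This bounds $\E_z\sigma$. Summing \eqref{wald} over the first $\min(\sigma,l)$ cycles and letting $l\to\infty$ gives $(1-\rho)\E_zT_\sigma\le W(z)+(\sup e)\E_z\sigma$. \qed

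\medskip
Call $n$ a {\it record time} if $Y_n\le Y_l$ for all $l\le n$. Put
$$
\Delta=-\min_{0\le n\le\sigma}Y_n,\qquad\Gamma=\max\{|Z_n|:\ n\le\sigma\text{ is a record time}\}.
$$

\begin{lemma}\label{dip}
If $Z_0=0$, then $\Delta$ and $\Gamma$ have finite moments of all orders.
\end{lemma}

{\sc Proof.} If $\Sigma_j$ has no finite queues, then $\Gamma=0$ and $\Delta\le h$. Otherwise, for each station $k$ with a finite queue, choose $\beta_k>\lambda_k/\lambda_j$, in such a way that $L_k\ge\beta_kL_j$ if $k$ is limited. This is possible because the order is strict and the limits take finitely many values. Put
$$
J=\max_k\ \sup_{0\le t'\le t\le T_\sigma}\bigl(A_k(t',t]-\beta_kA_j(t',t]\bigr).
$$
The process $A_k-\beta_kA_j$ is compound Poisson with bounded jumps and negative mean. The probability that it ever rises by more than $y-1$ after a given arrival epoch of station $k$ is at most $Ce^{-cy}$. The mean number of such epochs in $(0,T_\sigma]$ is $\lambda_k\E_zT_\sigma$. By the strong Markov property and Lemma~\ref{linear},
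\begin{equation}\label{J}
\PP_z(J>y)\le C(1+|z|)e^{-cy},\qquad\text{and so}\qquad\E_zJ\le C\log(2+|z|).
\end{equation}

Let $1\le n\le\sigma$ be a record time. Then $A_j(T_m,T_n]\le\sum_{l=m}^{n-1}L_j(Q(l))$ for all $m<n$. For $u\in U$, this gives $Q_u(n)\le A_u(T_{n-1},T_n]\le J+\beta_uh$. For a limited station $k>j$, let $m<n$ be the last index with $Q_k(m)<h$. Then
$$
Q_k(n)\le2h+A_k(T_m,T_n]-\sum_{l=m}^{n-1}L_k(Q(l))\le2h+J .
$$
If there is no such $m$, then $Q_k(n)=z_k+A_k(T_n)-\sum_{l<n}L_k(Q(l))\le z_k+\beta_kY_n+J$. Consequently,
\begin{equation}\label{rec}
|Z_n|\le C(1+J)\quad\text{at every record time $n\le\sigma$ with }-Y_n\ge|z|/\min_k\beta_k .
\end{equation}
For $z=0$, \eqref{J} and \eqref{rec} show that $\Gamma$ has an exponentially decaying tail.

To bound $\Delta$, fix $K>h+1/\min_k\beta_k$ and divide time into stages. A stage that begins in state $z$ ends when $Y$ has first fallen by at least $K(1+|z|)$ from its value at the beginning of the stage. Let $\tau$ be the length of the first stage. Without arrivals, $\sigma\le1+|z|<\tau$. Hence $\PP_z(\tau<\sigma)<1$ for every $z$. For $F(z)=K'+|z|$, \eqref{J} and \eqref{rec} give
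$$
\E_z(F(Z_\tau);\ \tau<\sigma)\le K'\PP_z(\tau<\sigma)+C\log(2+|z|),
$$
with $C$ independent of $K'$. For all but finitely many $z$, the last term is at most $|z|/2$. For the remaining $z$, the right-hand side is less than $K'$ if $K'$ is large. So it is at most $(1-\delta)F(z)$ for all $z$, with some $\delta>0$.

By iteration, the number $\kappa$ of stages completed before $\sigma$ satisfies $\PP_0(\kappa\ge l)\le(1-\delta)^l$. Each stage begins at a record time, so $\Delta\le(\kappa+1)(K(1+\Gamma)+h)$. The lemma follows. \qed

\medskip
{\sc Proof of Proposition~\ref{null}.} Start $\Sigma_j$ from $Z_0=0$, and let $0=\sigma_0<\sigma_1<\cdots$ be the times at which $Z_n=0$. Then $R_k=Y_{\sigma_k}$ is an integer-valued random walk with integrable steps, and $\PP(R_1>0)>0$. Its mean is zero, since $Y_n/n\to\pi_{[j]}(v_j)=0$. For an integer $y\ge0$, the time $\tau_y=\min\{n:Y_n<-y\}$ is therefore finite. Define $\nu$ by $\sigma_{\nu-1}<\tau_y\le\sigma_\nu$. By (B), the chain $\Sigma_{j-1}$ started from $(Q_j,Z)=(h+y,0)$ coincides with $(h+y+Y_n,Z_n)$ up to time $\tau_y$, when $Q_j$ first falls below $h$.

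We need a standard bound on the Green function:
\begin{equation}\label{green}
\sum_{k\ge0}\PP(\sigma_k<\tau_y,\ y+R_k=l)\le\frac{1+l}{\PP(R_1>0)},\qquad l\ge0 .
\end{equation}
Indeed, the sum is at most $\sum_k\PP(R_k=0,\ \min_{i\le k}R_i\ge-l)$. Split each such path at its first minimum, of depth $m\le l$, and reverse the order of the steps in the second part. This gives $\sum_{m=0}^lu^-(m)u^+(m)$. Here $u^-(m)\le1$ is the mean number of strict descending ladder epochs at height $-m$, and $u^+(m)\le1/\PP(R_1>0)$ is the mean number of weak ascending ladder epochs at height $m$. Time $0$ is counted in both.

Decompose according to the level $l=y+R_{\nu-1}$. By \eqref{green} and Lemma~\ref{dip}, uniformly in $y$,
\begin{equation}\label{u1}
\E|Z_{\tau_y}|\le C\sum_{l\ge0}(1+l)\,\E_0(\Gamma;\ \Delta>l)\le C
\end{equation}
and, for a sufficiently large $l_0$,
\begin{equation}\label{u2}
\PP(y+R_{\nu-1}\ge l_0)\le C\sum_{l\ge l_0}(1+l)\,\PP_0(\Delta>l)\le1/2 .
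\end{equation}

Suppose that $\Sigma_{j-1}$ is positive recurrent. Then $\E\nu\le\E\tau_y<\infty$, and $\nu$ is a stopping time for the i.i.d.\ excursions. The difference $R_\nu-Y_{\tau_y}$ is at most the number of arrivals at station $j$ in the rest of the $\nu$th excursion. Wald's identity, Lemma~\ref{linear} and \eqref{u1} give
$$
0=\E R_\nu\le-y+C(1+\E|Z_{\tau_y}|)\le-y+C ,
$$
which is false for large $y$. So $\pi_{[j-1]}$ does not exist.

Proposition~\ref{support} now shows that $\mu_n\to\pi_{[j]}$ a.s.\ in $\Sigma_{j-1}$. In particular, this chain visits the set $\{Z=0\}$ infinitely often. By \eqref{u2}, from every state of that set it reaches the finite set $\{Z=0,\ Q_j<h+l_0\}$ with probability at least $1/2$. By L\'evy's zero--one law, it visits this finite set infinitely often, so it is recurrent. \qed

\medskip
\noindent{\bf Remark.} Without strictness, a critical system can be stable. The mechanism is known for zero-drift random walks in a quadrant; see Fayolle et al.\ (1995). Take $N=3$, $U=\emptyset$ and Poisson inputs of rate $1$. Let all service times equal $b=1/(6m)$, and let the travel time per cycle equal $1-3b$. Let every limit be $1$ if all queues are non-empty, and $m$ otherwise. Then $\lambda_3=r_3$.

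Put $x_i=q_i+|q|/10$ and $f=(x_1x_2x_3)^{2/3}$, a homogeneous function of degree $2$. When all queues are non-empty, their increments are independent centred Poisson variables of variance $1$. The increments of the $x_i$ then have covariances $\I(i=k)+0.23$. By Taylor's formula, the drift of $f$ is, up to $O(1/|q|)$,
$$
\frac f2\Bigl[\frac49\sum x_i^{-2}+\frac49\cdot0.23\Bigl(\sum x_i^{-1}\Bigr)^2-\frac23\cdot1.23\sum x_i^{-2}\Bigr]\le-\frac1{10}.
$$
Here we used $(\sum x_i^{-1})^2\le3\sum x_i^{-2}$ and $f\sum x_i^{-2}\ge3$. When some queue is empty and $|q|\ge3m$, the cycle contains at least $m$ services and lasts at most $3/2$. The derivatives $\partial f/\partial q_i$ lie between $c|q|$ and $C|q|$, with $c$ and $C$ independent of $m$, and the second derivatives are bounded. So the drift is at most $(9C/2-cm)|q|+O(1)$. For large $m$, the system is stable by Foster's criterion.

\section{Dependence on the Entire Distribution}

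We return to two stations. In the setting of \eqref{rule}, take $N=1$, $k_1=1$ and $m_1\ge1$, and let station $0$ be gated. Fix $\lambda_0$, $B_1$, the travel-time laws and a number $0<b<1/\lambda_0$. Only the service-time law $B$ at station $0$ will vary, over the set ${\cal B}$ of laws on $[0,\infty)$ with mean $b$.

Write $r(B)$ for the threshold given by \eqref{rN} and \eqref{p}, and $\theta_n(B)$ for the points that appear there. They satisfy $0<\theta_n(B)\le\lambda_0\rho^n$. We need two properties.
\begin{itemize}
\item[(C)] Each $\theta_n$, and also $r$, is continuous on ${\cal B}$ under weak convergence.
\item[(D)] If $\tilde B^*\ge B^*$ on $(0,\infty)$, then $r(\tilde B)\ge r(B)$. Equality holds if and only if $\tilde B^*=B^*$ at all the points $\theta_n(B)$.
\end{itemize}
Property (C) follows from locally uniform convergence of the transforms and dominated convergence in \eqref{p}. For (D), induction gives $\theta_n(\tilde B)\le\theta_n(B)$ for all $n$. The right-hand side of \eqref{p} is strictly increasing in each $\theta_n$, and $r$ is strictly increasing in $p$. So equality holds exactly when the two sequences coincide.

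By (D) and Jensen's inequality, $r(\delta_b)<r(B)$ for every other $B\in{\cal B}$. We may therefore fix the input at station $1$ so that
\begin{equation}\label{range}
\inf_{\cal B}r<\lambda_1<\sup_{\cal B}r .
\end{equation}

\begin{theorem}\label{th2}
In this two-station system, assume \eqref{range}. For any two different laws $B',B''\in{\cal B}$, there exist a finitely supported $H\in{\cal B}$ and an $\varepsilon\in(0,1)$ such that the system is stable under one of the laws
$$
(1-\varepsilon)H+\varepsilon B',\qquad(1-\varepsilon)H+\varepsilon B''
$$
and transient under the other.
\end{theorem}

{\sc Proof.} Suppose not, and put $\nu=B'-B''$. Finitely supported laws are dense in ${\cal B}$. So (C) and Theorem~\ref{th1}(a),(b) imply that
\begin{equation}\label{same}
\bigl(r(K)-\lambda_1\bigr)\bigl(r(K+\varepsilon\nu)-\lambda_1\bigr)\ge0\quad\text{if }K\in{\cal B},\ K\ge\varepsilon B'',\ 0<\varepsilon<1 .
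\end{equation}
We will deduce that the Laplace transform $\nu^*$ vanishes on an interval.

Let ${\cal K}$ be the set of laws in ${\cal B}$ that dominate a positive multiple of the measure $B''(dt)+(1+t)^{-3}dt$. It is non-empty, convex and dense in ${\cal B}$. A {\it perturbation} is a signed measure on $[0,\infty)$ with zero mass, zero first moment and a density bounded in modulus by $C(1+t)^{-3}$. A law in ${\cal K}$ stays in ${\cal K}$ if we add small multiples of perturbations and a small positive multiple of $\nu$. We use the perturbations $\alpha$ and $\beta$ given by
$$
\alpha^*(\theta)=\frac{\theta^2}{(1+\theta)^3},\qquad\beta^*(\theta)=\frac{\theta^2(\theta-\lambda_0)^2}{(1+\theta)^5};
$$
their densities are polynomials multiplied by $e^{-t}$. Call $K$ {\it critical} if $K\in{\cal K}$ and $r(K)=\lambda_1$. Critical laws exist by (C) and \eqref{range}.

{\it Step 1. If $K$ is critical, so is $K+\varepsilon\nu$ for all small $\varepsilon>0$.} By (D), $r(K-x\alpha)<\lambda_1<r(K+x\alpha)$ for small $x>0$. Then \eqref{same} gives
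$$
r(K-x\alpha+\varepsilon\nu)\le\lambda_1\le r(K+x\alpha+\varepsilon\nu)
$$
for all $\varepsilon$ in an interval $(0,\varepsilon_0)$ that does not depend on $x$. Let $x\downarrow0$.

{\it Step 2. For each $K\in{\cal B}$ there is a perturbation $\eta$ such that, on $(0,\infty)$, $\eta^*$ is non-negative and vanishes exactly at the points $\theta_n=\theta_n(K)$.} Since $\sum\theta_n<\infty$, the squared Blaschke product
$$
\Pi(z)=\prod_{n\ge0}\Bigl(\frac{z-\theta_n}{z+\theta_n}\Bigr)^2
$$
is analytic off $(-\infty,0]$, and its zeros there are the $\theta_n$. Let ${\rm Re}\,z\ge0$ and $z\ne0$, so that $|\Pi(z)|\le1$. Put $\delta(z)=\min(|z|,|z|^2)/2$. If $|\zeta-z|\le\delta(z)$, then $|\zeta+\theta_n|\ge|z|/2$ and ${\rm Re}\,\zeta\ge-|z|^2/2$. Hence
$$
\Bigl|\frac{\zeta-\theta_n}{\zeta+\theta_n}\Bigr|^2=1-\frac{4\theta_n{\rm Re}\,\zeta}{|\zeta+\theta_n|^2}\le1+8\theta_n .
$$
So $\Pi$ is uniformly bounded on these discs, and Cauchy's estimates give $|\Pi^{(k)}(z)|\le C\delta(z)^{-k}$ for $k\le3$.

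Put $F(z)=z^8(1+z)^{-10}\Pi(z)$. In the right half-plane, $|F(z)|\le|1+z|^{-2}$, and $F$ is real on $(0,\infty)$. By the Paley--Wiener theorem, $F$ is the Laplace transform of a real function on $[0,\infty)$. On the imaginary axis, $F$ and its first three derivatives are $O(|z|^2)$ at zero and $O(|z|^{-2})$ at infinity. Three integrations by parts in the Fourier inversion formula show that the real function is $O((1+t)^{-3})$. Its integral and first moment vanish because $F(\theta)=O(\theta^8)$ as $\theta\downarrow0$. We take it as the density of $\eta$.

{\it Step 3. If $K$ is critical, then $\nu^*(\theta_1(K))=0$.} Take $\eta$ from Step 2, and fix $x>0$ with $K+x\eta\in{\cal K}$. By (D), $K+x\eta$ is critical. By Step 1, both $K+\varepsilon\nu$ and $K+\varepsilon\nu+x\eta$ are critical for all small $\varepsilon$. The equality case of (D) shows that $\eta^*$ vanishes at every $\theta_n(K+\varepsilon\nu)$. Thus, for small $\varepsilon\ge0$, the continuous function $\varepsilon\mapsto\theta_n(K+\varepsilon\nu)$ takes values in a countable set, and so is constant. Using this for $n=1$ and $n=2$, we get
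$$
\theta_2(K)=\theta_2(K+\varepsilon\nu)=\theta_2(K)-\varepsilon\lambda_0\nu^*(\theta_1(K)).
$$

{\it Step 4. The values of $\theta_1$ at critical laws cover an interval.} Let $K$ be critical, and fix a small $y_0>0$. Since $\beta^*\ge0$ on $(0,\infty)$ and $\beta^*>0$ on $(0,\lambda_0)$, (D) gives $r(K-y_0\beta)<\lambda_1$. By (C) and (D), for all small $x>0$,
$$
r(K+x\alpha-y_0\beta)<\lambda_1<r(K+x\alpha).
$$
Hence $K+x\alpha-y\beta$ is critical for some $y\in(0,y_0)$. As $\beta^*(\lambda_0)=0$, the value of $\theta_1$ at this law is $\theta_1(K)-x\lambda_0\alpha^*(\lambda_0)$. These values fill an interval as $x$ varies.

By Steps 3 and 4, the analytic function $\nu^*$ vanishes on an interval. So $B'=B''$, a contradiction. \qed

\medskip
\noindent{\bf Remark.} Let ${\cal F}$ be any family of real Borel functions. Suppose that two different laws in ${\cal B}$ give the same finite value to $\int f\,dB$ for every $f\in{\cal F}$. The two mixtures in Theorem~\ref{th2} then have this property too. So these generalised moments decide stability only if, together with the mean, they determine $B$.

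For example, multiplying the standard lognormal density by $1+\sum_{k=1}^{n+1}c_k\sin(2\pi k\log t)$, with small $c_k$, preserves all power moments (Heyde (1963)). After rescaling to mean $b$, we can choose a non-zero vector $(c_k)$ that also preserves the Laplace transform at any $n$ prescribed points. Hence a stable and a transient system can share all power moments of the service time, all of them finite, and any prescribed finite set of negative exponential moments.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Avrachenkov, K., Das, K., Kavitha, V. and Singh, V. (2025). Stability of polling systems for a large class of Markovian switching policies. arXiv:2504.13315.
\item Bena\"{\i}m, M. (2018). Stochastic persistence. arXiv:1806.08450.
\item Borst, S., Jonckheere, M. and Leskel\"a, L. (2008). Stability of parallel queueing systems with coupled service rates. {\it Discrete Event Dyn. Syst.} 18, 447--472.
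\item Chernova, N., Foss, S. and Kim, B. (2012). On the stability of a polling system with an adaptive service mechanism. {\it Ann. Oper. Res.} 198; arXiv:1105.2069.
\item Chernova, N., Foss, S. and Kim, B. (2013). A polling system whose stability region depends on a whole distribution of service times. {\it Oper. Res. Lett.} 41; arXiv:1205.6234.
\item Fayolle, G., Malyshev, V.\,A. and Menshikov, M.\,V. (1995). {\it Topics in the Constructive Theory of Countable Markov Chains.} Cambridge University Press.
\item Fricker, C. and Ja\"{\i}bi, M.\,R. (1994). Monotonicity and stability of periodic polling models. {\it Queueing Systems} 15, 211--238.
\item Georgiadis, L. and Szpankowski, W. (1992). Stability of token passing rings. {\it Queueing Systems} 11, 7--33.
\item Hening, A. and Nguyen, D.\,H. (2017). Persistence in stochastic Lotka--Volterra food chains with intraspecific competition. arXiv:1704.07501.
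\item Heyde, C.\,C. (1963). On a property of the lognormal distribution. {\it J. Roy. Statist. Soc. B} 25, 392--393.
\item Meyn, S.\,P. and Tweedie, R.\,L. (2009). {\it Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Szpankowski, W. (1994). Stability conditions for some distributed systems: buffered random access systems. {\it Adv. Appl. Probab.} 26, 498--515.
\end{list}

\end{document}
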